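# ON THE NUMBER OF FEATURES IN FLOW MATCHING UNDER DIFFERENT COUPLINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coupling used in flow matching determines the nonlinear features that a network has to learn. We compare the number of features required by the independent and optimal-transport (OT) couplings for an arbitrary target with finite second moment. Let $\kappa$ be the condition number of the target covariance. If $k$ features fit the independent velocity, then $O(k\log\kappa\,\log(\kappa k/\delta))$ features fit the OT velocity to error $\delta$. Conversely, if $k$ features fit the OT velocity, then $2k$ fit the independent velocity. Both implications lose a polynomial in accuracy, and neither depends on the dimension. The logarithmic increase is unavoidable. For targets with $k$ non-Gaussian directions, independent coupling needs $k$ features, whereas OT needs $(1+o(1))\,k\log\kappa\,\log(1/\delta)/(4\pi^2)$ in the worst case to reach relative error $\delta$. The main tool is an exact identity that writes the nonlinear part of the OT map as a resolvent applied to the nonlinear part of the score.

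## 1 INTRODUCTION

Flow matching regresses the displacement between a noise sample and a data sample on a point between them (Lipman et al., 2023). The two samples may be paired independently or by optimal transport (Tong et al., 2024; Pooladian et al., 2023). Both pairings generate the same distribution, but they pose different regression problems.

Anonymous (2027) compared these problems in a model with one non-Gaussian direction and isotropic Gaussian variation in the rest of the support. Near the data endpoint, the nonlinear signal survives under OT and disappears under independent coupling, so a single neuron learns faster under OT. In that model, both couplings ask for the same single feature and differ in its strength.

This agreement comes from isotropy, which splits OT into one-dimensional problems. For general data there is no such splitting and no formula for the OT map. Can a change of coupling then turn a problem with a few features into one with many?

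We answer this question without a data model. We count features by the width of the last hidden layer in a network with a linear skip connection. Our contributions are the following.

- For every smooth positive density with finite Fisher information, we express both velocities exactly through the nonlinear part of the score (Theorem 1). Independent coupling applies a conditional expectation to it, and OT applies a resolvent. The endpoint contrast in signal strength found by Anonymous (2027) follows for all such non-Gaussian targets.
- For every target with finite second moment, we compare the two feature counts in both directions (Theorem 2). Up to a polynomial change in accuracy, OT can at best halve the count and at worst multiply it by logarithmic factors. Both counts are controlled by one geometric property of the data.
- For targets with $k$ non-Gaussian directions, we determine the worst-case OT count, including its leading constant (Theorem 3). An exact representation generically requires every direction of the support, already for $k=1$.

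## 2 Related Work

**Flow matching and coupling.** Fukumizu et al. (2026) describe the population OT velocity through a proximal operator and study its terminal dynamics. Our starting point is Anonymous (2027), from which we take the definition of the nonlinear signal as the residual after the best linear fit. Its Proposition 1 relates the two velocities to first order in a single-index model. Theorem 1 is an exact version for general targets.

**Low-dimensional structure of transport maps.** The spiked transport model assumes that transport takes place in a subspace (Niles-Weed & Rigollet, 2022). Zahm et al. (2022) use a conditional logarithmic Sobolev inequality to certify that a measure differs from a reference in few directions, and we use this argument in Appendix B.2. Brennan et al. (2020) construct maps that act on those directions, without requiring optimality. The closest work is Baptista et al. (2026). They show by example that the OT map to a low-dimensional modification of a reference need not be low rank, and they obtain exact low rank when an associated invariant subspace is small. Our bounds need no small invariant subspace and no exact low-dimensional structure.

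**Hessian metrics and rational approximation.** The diffusion operator in Theorem 1 and its action on the coordinates of the OT map are studied by Kolesnikov (2014), following Calabi. We combine the equations for the map and its inverse into a resolvent identity. This gives access to Zolotarev's rational functions, which explain singular value decay in linear matrix equations (Beckermann & Townsend, 2017). Krylov spaces are likewise used for low-rank updates of matrix functions (Beckermann et al., 2018). Those results concern matrices, whereas the OT map solves a nonlinear equation.

## 3 Feature Counts under OT and Independent Couplings

We first relate the two velocities, then compare their feature counts, and finally show that the comparison is sharp.

### 3.1 Problem setup

**Conditional flow matching.** Let $X\sim\gamma=\mathcal N(0,I_r)$ be the source and $Y$ the target. Put $\alpha=1-t$, $\varepsilon_t=\alpha/t$ and $X_t=\alpha X+tY$. For a coupling $C\in\{\mathrm{OT},\mathrm{ind}\}$, the population velocity is $v_{t,C}(x)=\mathbb E[Y-X\mid X_t=x]$. Under quadratic-cost OT, $Y=T(X)$, where $T=\nabla\varphi$ and $\varphi$ is convex (Brenier, 1991).

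**Assumption 3.1 (Target).** The target has mean zero and covariance $\Sigma$, with $\kappa^{-1}I\preceq\Sigma\preceq I$ for some $\kappa\ge2$.

The upper bound fixes the scale of the data. No density is required. A target on a proper subspace of the ambient space is covered by restricting to that subspace, because the normal velocity is linear under both couplings.

Write $A=\Sigma^{1/2}$, $B=A^{-1}$, and $Z=BY$ for the whitened target. We use $\|\cdot\|_{L^2}$ for the root mean squared norm, $|z|_M^2=z^\top Mz$, and $P_V$, $P_V^\perp$ for orthogonal projections. The symbol $G$ denotes an independent standard Gaussian vector, and $c$ denotes a universal constant that may change between formulas. Wasserstein distances and divergences between random vectors refer to their laws.

**Feature count.** The error at width $m$ is

$$\mathcal E_C^{(m)}(t)=\inf_{M,O,h}\mathbb E\|v_{t,C}(X_t)-MX_t-Oh(X_t)\|^2, \tag{1}$$

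where $M\in\mathbb R^{r\times r}$, $O\in\mathbb R^{r\times m}$, and $h:\mathbb R^r\to\mathbb R^m$ is measurable. A lower bound on (1) applies to every network with a linear skip connection and last hidden width $m$, however it is trained.

Let $R_{t,C}$ be the residual of $v_{t,C}(X_t)$ after its best linear fit in $X_t$. Optimizing $M$ and $h$ for a fixed range of $O$ gives

$$\mathcal E_C^{(m)}(t)=\operatorname{tail}_m(R_{t,C}),\qquad \operatorname{tail}_m(R):=\min_{\dim V\le m}\mathbb E\|P_V^\perp R\|^2 .$$

This is the sum of the eigenvalues of $\mathbb E[RR^\top]$ after the $m$ largest. The case $\mathcal E_C:=\mathcal E_C^{(0)}$ is the nonlinear signal energy. If $v_{t,C}(X_t)=MX_t+N$ for some matrix $M$, then $\mathcal E_C^{(m)}(t)\le\operatorname{tail}_m(N)$.

**Index targets.** The target is *$k$-index* if there is a subspace $F$ of dimension at most $k$ such that $P_F^\perp Z$ is standard Gaussian on $F^\perp$ and independent of $P_FZ$. The law of $P_FZ$ may be singular, and $F$ need not be related to $\Sigma$. Examples include the model of Anonymous (2027) and mixtures of $k+1$ Gaussians with a common covariance. For a general target, define

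$$\Delta_k=\min_{\dim F\le k}W_2^2\big(Z,\;P_FZ+P_F^\perp G\big). \tag{2}$$

This quantity does not refer to a flow-matching coupling, and it vanishes exactly for $k$-index targets.

The next lemma reduces the OT problem at every time to the whitened displacement. Set $A_t=\alpha I+tA$ and $\chi_t=(\alpha+t\kappa^{-1/2})^{-1}\le\min\{\sqrt\kappa,1/\alpha\}$.

**Lemma 3.2 (OT residual).** *Under OT, let $\xi=Z-X$, $S=\mathbb E[YX^\top]$ and $\Gamma_t=\operatorname{Cov}(X_t)$. Then $S$ is symmetric, and for $t\in[0,1)$,*

$$v_{t,\mathrm{OT}}(X_t)=(A-I)A_t^{-1}X_t+(tI+\alpha B)^{-1}\xi. \tag{3}$$

*The matrices $\operatorname{Cov}(R_{t,\mathrm{OT}})$ and $\Gamma_t^{-1/2}(\Sigma-S^2)\Gamma_t^{-1/2}$ have the same eigenvalues. Moreover,*

$$\mathcal E^{(m)}_{\mathrm{OT}}(0)\le\mathcal E^{(m)}_{\mathrm{OT}}(t)\le2\chi_t^2\,\mathcal E^{(m)}_{\mathrm{OT}}(0),\qquad \mathbb E\|A\xi\|^2\le2\mathcal E_{\mathrm{OT}}(0). \tag{4}$$

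Appendix A.1 contains the proof.

### 3.2 How coupling filters the score

Call the target *regular* if it has a positive $C^\infty$ density $p$ on $\mathbb R^r$ with $\mathbb E\|\nabla\log p(Y)\|^2<\infty$. Its nonlinear score is

$$s(y)=\nabla\log p(y)+\Sigma^{-1}y.$$

For positive smooth densities on $\mathbb R^r$, the map $T$ is a smooth diffeomorphism (Cordero-Erausquin & Figalli, 2019). Let $H=\nabla^2\varphi\succ0$. Let $\mathcal L$ be the nonnegative self-adjoint operator on $L^2(\gamma)$ associated with the closure of the form

$$\mathcal Q(f,g)=\mathbb E\big[\nabla f(X)^\top H(X)^{-1}\nabla g(X)\big],\qquad f,g\in C_c^\infty(\mathbb R^r).$$

It acts coordinatewise on vector-valued functions of $X$.

**Thm 1 (Exact population velocities).** *For a regular target and $t\in(0,1)$, the independent residual and the OT displacement are*

$$R_{t,\mathrm{ind}}=\alpha\,(t^2I+\alpha^2B^2)^{-1}\,\mathbb E[s(Y)\mid X_t],\qquad \xi=(\mathcal L+B)^{-1}s(Y). \tag{5}$$

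*Sketch of the derivation.* The first formula follows from Gaussian conditioning. For the second, integration by parts in the source gives $\mathcal LY=X$, and integration by parts in the target gives $\mathcal LX=B^2Y-s(Y)$. Applying $\mathcal L+B$ to $BY-X$ cancels every term except $s(Y)$. Appendix A.2 verifies the operator domains. □

Equations (4) and (5) give

$$\mathcal E_{\mathrm{ind}}(t)\le\frac{\varepsilon_t^2}{t^2}\,\mathbb E\|s(Y)\|^2,\qquad \mathcal E_{\mathrm{OT}}(t)\ge\tfrac12W_2^2\big(Y,\mathcal N(0,\Sigma)\big).$$

The endpoint contrast in signal strength therefore holds for every regular non-Gaussian target, including those whose covariance reveals no feature.

The operator $\mathcal L$ depends on the unknown map. What matters is that it is nonnegative and commutes with $B$. By the spectral theorem, a direction $f$ in the score contributes only the directions $(\lambda I+B)^{-1}f$, $\lambda\ge0$, to the OT displacement. This curve lies exponentially close to a subspace of small dimension (Appendix A.3).

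**Corollary 3.3 (From score features to OT features).** *For a regular target, $k,m\ge1$ and $t\in[0,1)$,*

$$\mathcal E^{(km)}_{\mathrm{OT}}(t)\le2\operatorname{tail}_k\big(s(Y)\big)+32\exp\Big(-\frac{4\pi^2m}{\log(256\kappa)}\Big)\mathbb E\|s(Y)\|^2.$$

### 3.3 Feature counts for arbitrary targets

We now drop regularity and prove a comparison in both directions. Independent coupling examines a different noise scale at each time, so we average its error:

$$\mathcal I_k=\int_0^1(1-t)\,\mathcal E^{(k)}_{\mathrm{ind}}(t)\,dt.$$

The features may depend on $t$.

**Thm 2 (Comparison of the couplings).** *There is a universal constant $c$ with the following property. Let the target satisfy Assumption 3.1, let $k\ge1$ and $\delta\in(0,1)$, and put $\delta'=(\delta/(c\kappa k))^{18}$.*

*(a) If $\mathcal I_k\le\delta'$, then $\mathcal E^{(m)}_{\mathrm{OT}}(t)\le\delta$ for all $t\in[0,1)$ and all $m\ge c\,k\log\kappa\,\log(\kappa k/\delta)$.*

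*(b) If $\mathcal E^{(k)}_{\mathrm{OT}}(t)\le\delta'$ for some $t\in[0,1)$, then $\mathcal I_{2k}\le\delta$.*

*More precisely, for $m\ge1$ and $t\in[0,1)$, each of the following holds whenever the error or distance on its right side is at most one:*

$$\mathcal I_k\le c\,\Delta_k\log(2k/\Delta_k), \tag{6}$$

$$\Delta_k\le c\,\kappa k\,\mathcal I_k^{1/3}, \tag{7}$$

$$\mathcal E^{(k(m+1))}_{\mathrm{OT}}(t)\le c\,\kappa k\Big(\Delta_k^{1/2}+e^{-\pi^2m/\log(32\sqrt\kappa)}\Big), \tag{8}$$

$$\Delta_{2k}\le c\,\kappa k^2\,\mathcal E^{(k)}_{\mathrm{OT}}(t)^{1/6}. \tag{9}$$

*Sketch of the derivation.* Smoothing a singular target costs a factor of the dimension in $W_2$, so we cannot simply apply Corollary 3.3 to a smoothed target.

For (6), we compare scores with those of the nearest index target at large noise and use entropy dissipation at small noise. For (7), we read off a subspace at one noise level and remove the remaining noise by a reverse diffusion. The Gaussian part of that diffusion preserves the index structure, so only its nonlinear drift has a cost.

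For (8), we lower the transport cost outside a rational Krylov space. This leaves the Krylov space unchanged, and Theorem 1 implies that the optimal value for an index target barely changes. Every nearly optimal coupling must therefore move mostly inside that space.

For (9), convexity shows that a map whose nonlinear output lies near $k$ directions also depends mostly on $k$ input directions. The input and output directions together give $2k$. Appendix B proves the four bounds. □

Thus either coupling admits few features exactly when the data are close to Gaussian outside a few directions, in the quantitative sense of (6)–(9).

### 3.4 Sharp feature counts for index targets

The logarithmic factors in Theorem 2 describe a real difference between the couplings.

**Thm 3 (Sharp OT feature count).** *Let $k,m\ge1$.*

*(a) Every $k$-index target satisfies, for all $t\in[0,1)$,*

$$\mathcal E^{(k)}_{\mathrm{ind}}(t)=0,\qquad \mathcal E^{(km)}_{\mathrm{OT}}(t)\le32\chi_t^2\exp\Big(-\frac{4\pi^2m}{\log(256\kappa)}\Big)\mathcal E_{\mathrm{OT}}(t).$$

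*(b) If $\kappa\ge128$, there is a regular non-Gaussian $k$-index target, in some finite dimension, such that for all $t\in[0,1)$,*

$$\mathcal E^{(km)}_{\mathrm{OT}}(t)\ge\frac1{c\chi_t^2}\exp\Big(-\frac{4\pi^2m}{\log(\kappa/16)}\Big)\mathcal E_{\mathrm{OT}}(t).$$

*(c) For every regular non-Gaussian $1$-index target with $F=\operatorname{span}(u)$ and every $t\in[0,1)$, the least width with zero OT error is $\dim\operatorname{span}\{\Sigma^ju:j\ge0\}$.*

*Sketch of the derivation.* The nonlinear score of a regular index target takes values in $BF$, and rational approximation gives (a). For (b), we perturb a Gaussian along a direction chosen so that all scales of $\Sigma$ carry comparable signal. In logarithmic coordinates the signal is described by a convolution operator whose symbol decays as $e^{-\pi|\omega|}$. This gives the matching exponent. For (c), the identities behind Theorem 1 force the linear directions of $T$ to form a $\Sigma$-invariant subspace orthogonal to $u$. See Appendix C. □

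Fix $t<1$. By (a) and (b), the least width that achieves relative OT error $\delta$ on all $k$-index targets is

$$\Big(\frac1{4\pi^2}+o(1)\Big)\,k\,\log\kappa\,\log\frac1\delta\qquad(\kappa\to\infty,\ \delta\to0).$$

If $\Sigma$ has simple eigenvalues and $u$ is orthogonal to none of its eigenvectors, the width in (c) is the full dimension $r$. In the other direction, Appendix C.3 gives a target that needs one feature under OT and two under independent coupling.

## 4 Discussion and Limitations

**Conclusions.** The choice of coupling affects both the strength of the nonlinear signal and the number of directions that carry it. OT keeps the signal strong at the endpoint, but an anisotropic covariance spreads that signal over additional directions. For every target, this spreading is at most logarithmic, up to a polynomial change in accuracy.

**Limitations.** Our results concern population velocities and give no bounds on training time or minibatch OT. The count (1) measures output directions and ignores the cost of computing the features. It also allows the features to vary with time. The polynomial exponents in Theorem 2 are not optimized. The examples in Theorem 3(b) are close to Gaussian, so that lower bound concerns relative error.

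## A PROOFS

### A.1 Proof of Lemma 3.2

The Gaussian Poincaré inequality gives $\varphi\in L^2(\gamma)$. The function $x\mapsto\mathbb E\varphi(x+X)$ is smooth and convex, and its Hessian at zero is $S$. Hence $S$ is symmetric and positive semidefinite. The residual $R_{0,\mathrm{OT}}=Y-SX$ has covariance $\Sigma-S^2\succeq0$, so operator monotonicity of the square root gives $S\preceq A$. Therefore

$$\mathbb E\|A\xi\|^2=2\operatorname{tr}[A(A-S)]\le2\operatorname{tr}[(A+S)(A-S)]=2\mathcal E_{\mathrm{OT}}(0).$$

For $t<1$, the map $\alpha I+tT$ is injective, so $v_{t,\mathrm{OT}}(X_t)=Y-X$. Substituting $X_t=A_tX+tA\xi$ and using $A_t^{-1}A=(tI+\alpha B)^{-1}$ gives (3).

For $t>0$, write $Y-X=(X_t-X)/t$ and $M=\mathbb E[XX_t^\top]=\alpha I+tS$. Linear regression gives

$$\operatorname{Cov}(R_{t,\mathrm{OT}})=t^{-2}(I-M\Gamma_t^{-1}M),\qquad\Gamma_t=M^2+t^2(\Sigma-S^2).$$

The matrices $M\Gamma_t^{-1}M$ and $\Gamma_t^{-1/2}M^2\Gamma_t^{-1/2}$ have the same eigenvalues, which proves the eigenvalue assertion. Finally, $\Gamma_t=\alpha^2I+2\alpha tS+t^2\Sigma$ lies between $\frac12\chi_t^{-2}I$ and $I$. This gives (4). □

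We also record a variational description. Every coupling satisfies $\mathbb E|Z-X|_A^2=2\operatorname{tr}A-2\mathbb E\langle X,Y\rangle$. Thus the OT coupling is the one that minimizes $\mathbb E|Z-X|_A^2$.

### A.2 Proof of Theorem 1

**Independent coupling.** For any target, let $(Y_\tau)_{\tau\ge0}$ be Brownian motion started at $Y$. For $\tau>0$, let $p_\tau$ be the density of $Y_\tau$ and set

$$s_\tau=\nabla\log p_\tau(Y_\tau)+(\Sigma+\tau I)^{-1}Y_\tau.$$

Since $\mathbb E[\nabla\log p_\tau(Y_\tau)Y_\tau^\top]=-I$, this is the residual of the score after its best linear fit. For $0<\tau<\omega$, differentiating the Gaussian convolution gives

$$\mathbb E[\nabla\log p_\tau(Y_\tau)\mid Y_\omega]=\nabla\log p_\omega(Y_\omega),\qquad\mathbb E[Y_\tau\mid Y_\omega]=Y_\omega+(\omega-\tau)\nabla\log p_\omega(Y_\omega).$$

Consequently,

$$\mathbb E[s_\tau\mid Y_\omega]=(\Sigma+\tau I)^{-1}(\Sigma+\omega I)\,s_\omega. \tag{10}$$

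Identify $X_t/t$ with $Y_\omega$, where $\omega=\varepsilon_t^2$. The formula for the conditional mean also holds at $\tau=0$, and it gives $v_{t,\mathrm{ind}}(X_t)=Y_\omega+(\varepsilon_t/t)\nabla\log p_\omega(Y_\omega)$. Hence

$$R_{t,\mathrm{ind}}=(\varepsilon_t/t)\,s_{\varepsilon_t^2}. \tag{11}$$

For a regular target $\nabla p\in L^1$, so (10) extends to $\tau=0$ with $s_0=s(Y)$. Combining it with (11) proves the first formula in (5).

**OT coupling.** The form $\mathcal Q$ is closable because it comes from a symmetric nonnegative differential operator on $C_c^\infty$. Let $\beta_R(x)=\beta(x/R)$, where $0\le\beta\le1$ is smooth, compactly supported, and equal to one on the unit ball. Integration by parts gives

$$\mathbb E[\beta_R(X)\operatorname{tr}H]=\mathbb E\langle Y,\beta_R(X)X-\nabla\beta_R(X)\rangle,$$

$$\mathbb E[\beta_R(Y)\operatorname{tr}H^{-1}]=-\mathbb E\langle X,\beta_R(Y)\nabla\log p(Y)+\nabla\beta_R(Y)\rangle.$$

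The right sides are bounded for $R\ge1$. By Fatou's lemma, $\operatorname{tr}H$ and $\operatorname{tr}H^{-1}$ are integrable.

Let $x_i$ and $y_i=T_i(x)$ be the coordinate functions. Since $T$ is a diffeomorphism, both $x_i\beta_R(x)$ and $y_i\beta_R(y)$ are smooth compactly supported functions of $x$. The energy integrals of their differences from $x_i$ and $y_i$ are at most constant multiples of

$$\mathbb E[\mathbf 1_{\|X\|>R}\operatorname{tr}H^{-1}]\quad\text{and}\quad\mathbb E[\mathbf 1_{\|Y\|>R}\operatorname{tr}H].$$

These tend to zero, so $x_i$ and $y_i$ belong to the form domain. For $f\in C_c^\infty$,

$$\mathcal Q(y_i,f)=\mathbb E[\partial_if(X)]=\mathbb E[x_if],$$

$$\mathcal Q(x_i,f)=\mathbb E[\partial_i(f\circ T^{-1})(Y)]=-\mathbb E[\partial_i\log p(Y)\,f(X)].$$

The right sides are continuous in $L^2(\gamma)$. Thus the coordinates belong to the operator domain, with

$$\mathcal LY=X,\qquad\mathcal LX=B^2Y-s(Y). \tag{12}$$

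It follows that $(\mathcal L+B)(BY-X)=s(Y)$. Since $\mathcal L+B\succeq I$, this proves the second formula in (5). □

### A.3 Rational approximation of the resolvent

**Lemma A.1.** *Let $\Lambda>1$, $m\ge1$ and $\zeta=4\exp(-\pi^2m/\log(16\Lambda))$. There is a real polynomial $q$ of degree at most $m$, without zeros in $[1,\Lambda]$, with the following property. For each $\lambda\ge0$, some real polynomial $q_\lambda$ of degree less than $m$ satisfies*

$$\Big|1-(\lambda+b)\frac{q_\lambda(b)}{q(b)}\Big|\le\zeta\qquad(1\le b\le\Lambda).$$

*Proof.* Beckermann & Townsend (2017, Corollary 3.2 and Theorem 3.3) show that for $a>1$ there are a number $0<z\le4e^{-\pi^2m/\log(4a)}$ and a real rational function of degree at most $m$ whose modulus is at most $\sqrt z$ on $[1,a]$ and at least $1/\sqrt z$ on $[-a,-1]$.

Choose $a$ with $(1+a)^2/(4a)=\Lambda$, so that $a\le4\Lambda$. Equality of cross ratios gives a real Möbius map taking $[-\infty,0]$ and $[1,\Lambda]$ to $[-a,-1]$ and $[1,a]$. Composition yields $\mathcal R=\hat q/q$ in lowest terms, with $|\mathcal R(b)/\mathcal R(-\lambda)|\le\zeta$ for $b\in[1,\Lambda]$ and $\lambda\ge0$. Now

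$$1-\frac{\mathcal R(b)}{\mathcal R(-\lambda)}=\frac{q(b)-\hat q(b)\,q(-\lambda)/\hat q(-\lambda)}{q(b)}.$$

The numerator vanishes at $b=-\lambda$, so it has the form $(\lambda+b)q_\lambda(b)$. □

**Lemma A.2.** *Suppose the spectrum of $B$ lies in $[1,\Lambda]$, and let $g(B)$ be any real function of $B$. For a subspace $F'$, put*

$$\mathcal K(F')=\operatorname{span}\{B^jq(B)^{-1}f:\ 0\le j<m,\ f\in F'\}.$$

*If the target is regular and $\sigma\in L^2(\gamma;F')$, then $\eta=g(B)(\mathcal L+B)^{-1}\sigma$ satisfies*

$$\mathbb E\operatorname{dist}\big(\eta,\,g(B)\mathcal K(F')\big)^2\le\zeta^2\,\mathbb E\|\eta\|^2. \tag{13}$$

*For every index target with subspace $F$, regular or not, (13) holds with $\eta=g(B)\xi$ and $F'=BF$.*

*Proof.* Let $\mathsf E$ be the spectral resolution of $\mathcal L$, and set $\mu_{ij}(d\lambda)=\langle\sigma_i,\mathsf E(d\lambda)\sigma_j\rangle$. The matrix measure $\mu$ is positive semidefinite and has range in $F'$. Computing in an eigenbasis of $B$ gives

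$$\mathbb E[\eta\eta^\top]=\int_{[0,\infty)}D_\lambda\,\mu(d\lambda)\,D_\lambda,\qquad D_\lambda=g(B)(\lambda I+B)^{-1}.$$

Let $\Pi$ project onto the orthogonal complement of $g(B)\mathcal K(F')$. For $f\in F'$, Lemma A.1 shows that $g(B)q_\lambda(B)q(B)^{-1}f$ is within $\zeta\|D_\lambda f\|$ of $D_\lambda f$. Hence the quadratic form $D_\lambda(\zeta^2I-\Pi)D_\lambda$ is nonnegative on $F'$. Integrating it against $\mu$ proves (13).

For a regular index target, the product form of the density of $Z$ shows that $s(Y)\in BF$. Theorem 1 then gives the last assertion. For a general index target, replace $Z$ by $(Z+\sqrt h\,G)/\sqrt{1+h}$. The new target is regular and has the same $\Sigma$ and $F$. As $h\downarrow0$, its OT map converges in probability to $T$ (Villani, 2009, Corollary 5.23). The second moments agree, so the convergence holds in $L^2$ and (13) passes to the limit. □

*Proof of Corollary 3.3.* Let $F'$ attain $\operatorname{tail}_k(s(Y))$. The operator $(tI+\alpha B)^{-1}(\mathcal L+B)^{-1}$ is an $L^2$ contraction. Apply it separately to $P_{F'}s(Y)$ and $P_{F'}^\perp s(Y)$, and use Lemma A.2 with $\Lambda=\sqrt\kappa$ for the first part. By (3) and (5), the error at width $km$ is at most $2\zeta^2\mathbb E\|s(Y)\|^2+2\operatorname{tail}_k(s(Y))$. □

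## B Comparison of the couplings

We prove (6)–(9) and then deduce Theorem 2. For laws with finite second moments, let $I(\nu\|\mu)=\int\|\nabla\log(d\nu/d\mu)\|^2d\nu$. We use three known facts.

- **Gaussian inequalities** (Talagrand, 1996; Gross, 1975): $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le I(\nu\|\gamma)$.
- **De Bruijn's identity** (Verdú, 2010): if $\nu_\tau,\mu_\tau$ are the convolutions with $\mathcal N(0,\tau I)$, then $\frac d{d\tau}\mathrm{KL}(\nu_\tau\|\mu_\tau)=-\frac12I(\nu_\tau\|\mu_\tau)$. Convexity of relative entropy also gives $\mathrm{KL}(\nu_\tau\|\mu_\tau)\le W_2^2(\nu,\mu)/(2\tau)$.
- **The evolution variational inequality** (Ambrosio et al., 2008, Section 11.2): for $Z^\vartheta=e^{-\vartheta}Z+\sqrt{1-e^{-2\vartheta}}\,G$,

$$\int_0^a\mathrm{KL}(Z^\vartheta\|\gamma)\,d\vartheta\le\tfrac12W_2^2(Z,\mu)+a\,\mathrm{KL}(\mu\|\gamma). \tag{14}$$

Suppose that $\dim F\le k$ and that $P_F^\perp Z''$ is standard Gaussian and independent of $P_FZ''$. Then $W_2(Z'',P_FZ+P_F^\perp G)\le W_2(Z'',Z)$, so

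$$\Delta_k\le4W_2^2(Z,Z''). \tag{15}$$

Put $f_k(\tau)=\operatorname{tail}_k(s_\tau)$. The score of $Y_\tau$ equals $-\mathbb E[Y_\tau-Y\mid Y_\tau]/\tau$, so $\operatorname{Cov}(s_\tau)\preceq I/\tau$. Together with (11) and the substitution $\tau=\varepsilon_t^2$, this gives

$$\mathcal I_k=\int_0^\infty\frac{\tau f_k(\tau)}{2(1+\sqrt\tau)}\,d\tau,\qquad f_0(\tau)\le f_k(\tau)+\frac k\tau. \tag{16}$$

When a choice of the parameter $h$ below equals zero, we take the limit $h\downarrow0$.

### B.1 From geometry to independent features

Let $F$ attain $\Delta_k$. Put $Z'=P_FZ+P_F^\perp G$ and $Y'=AZ'$, so that $W_2^2(Y,Y')\le\Delta_k$. The smoothed vector $Y'_\tau$ is the sum of $AP_FZ$ and an independent Gaussian with covariance $\Omega=AP_F^\perp A+\tau I$. Its score is

$$-\Omega^{-1}y+\Omega^{-1}A\,\mathbb E[P_FZ\mid Y'_\tau=y]. \tag{17}$$

This is a linear function plus a function with values in a space of dimension at most $k$. Hence $f_k(\tau)\le I(Y_\tau\|Y'_\tau)$.

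**Large noise.** De Bruijn's identity gives $\int_a^{2a}f_k\le\Delta_k/a$. The interval $[a,2a]$ therefore contributes at most $\Delta_k\min\{1,a^{-1/2}\}$ to (16). For $h\in(0,1]$, summing over $a=2^jh$ bounds the contribution of $[h,\infty)$ by $c\Delta_k\log(2/h)$.

**Small noise.** Let $D(\tau)=\mathrm{KL}(Y_\tau\|\mathcal N(0,\Sigma+\tau I))$. Since $D'=-f_0/2$, the contribution of $(0,h)$ is at most

$$\frac12\int_0^h\tau f_0(\tau)\,d\tau=\frac12\int_0^h\!\int_a^hf_0(\tau)\,d\tau\,da\le\int_0^hD(a)\,da.$$

The noise in $BY_\tau$ has covariance $\tau B^2\succeq\tau I$. Data processing gives $D(\tau)\le\mathrm{KL}(Z^\vartheta\|\gamma)$ for $e^{2\vartheta}=1+\tau$.

Let $\mu$ be the law of $(Z'+\sqrt h\,G')/\sqrt{1+h}$, where $G'$ is another independent standard Gaussian. It differs from the law of $Z'$ only in its factor on $F$. Thus $W_2^2(Z',\mu)\le kh$, and convexity gives $\mathrm{KL}(\mu\|\gamma)\le\frac k2\log(2/h)$. On $(0,h)$ we have $d\tau\le4\,d\vartheta$ and $\vartheta\le h/2$. By (14),

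$$\int_0^hD\le4(\Delta_k+kh)+kh\log(2/h).$$

Altogether, $\mathcal I_k\le c(\Delta_k+kh)\log(2/h)$. Taking $h=\Delta_k/k$ proves (6). □

### B.2 From independent features to geometry

**One noise level.** Fix $h\in(0,1]$. By (16), some $a\in[h/2,h]$ satisfies $f_k(a)\le11\,\mathcal I_k/h^2$. Let $V$ attain $f_k(a)$, and put

$$Z_a=(\Sigma+aI)^{-1/2}Y_a,\qquad F_a=(\Sigma+aI)^{1/2}V.$$

The score of $Z_a$ relative to $\gamma$ is $(\Sigma+aI)^{1/2}s_a$. Its component in $F_a^\perp$ has second moment at most $2f_k(a)$. Applying the Gaussian inequalities conditionally on $P_{F_a}Z_a$ gives

$$W_2^2(Z_a,Z_a')\le2f_k(a),\qquad Z'_a=P_{F_a}Z_a+P_{F_a}^\perp G. \tag{18}$$

**Removing the noise.** We compare the reverse diffusion with its Gaussian part, as in the martingale couplings of Eldan et al. (2020). For $0\le\tau\le a$,

$$Y_\tau=Y_a+\int_\tau^a\nabla\log p_\omega(Y_\omega)\,d\omega+\bar W_{a-\tau},$$

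where $\bar W$ is a Brownian motion independent of $Y_a$. Indeed, given $Y$, the reversed process is a Brownian bridge with drift $(Y-Y_\omega)/\omega$. Conditioning this drift on the reversed past gives the score, and Lévy's characterization applies. The drift is integrable because its $L^2$ norm is at most $\sqrt{r/\omega}$.

Let $K_\tau=\Sigma(\Sigma+\tau I)^{-1}$. Applying the product rule to $K_\tau Y_\tau$ and multiplying by $B$ yields

$$Z=K_a^{1/2}Z_a+(I-K_a)^{1/2}G'+\eta,\qquad\eta=\int_0^aBK_\tau s_\tau\,d\tau,$$

with $G'$ standard Gaussian and independent of $Z_a$. For $\tau<\omega$, equation (10) gives

$$\mathbb E\langle BK_\tau s_\tau,BK_\omega s_\omega\rangle=\mathbb E[s_\omega^\top\Sigma(\Sigma+\tau I)^{-2}s_\omega].$$

Since $\int_0^\omega\Sigma(\Sigma+\tau I)^{-2}d\tau=\omega(\Sigma+\omega I)^{-1}\preceq\kappa\omega I$, equation (16) implies

$$\mathbb E\|\eta\|^2\le2\kappa\int_0^a\omega f_0(\omega)\,d\omega\le2\kappa(4\mathcal I_k+kh). \tag{19}$$

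Set $Z''=K_a^{1/2}Z'_a+(I-K_a)^{1/2}G'$, with independent summands, and let $F=K_a^{1/2}F_a$. The characteristic function of $Z''$ at $\theta$ is $e^{-\|\theta\|^2/2}$ times a function of $P_F\theta$. Hence (15) applies. Using (18) and (19),

$$\Delta_k\le c\big(\mathcal I_k/h^2+\kappa\mathcal I_k+\kappa kh\big).$$

Taking $h=\mathcal I_k^{1/3}$ proves (7). □

### B.3 From geometry to OT features

Keep $F$ and $Z'$ from Appendix B.1. Take $q$ and $\zeta$ from Lemma A.1 with $\Lambda=2\sqrt\kappa$, and put $\tilde q(a)=a^mq(1/a)$. Define

$$V=\operatorname{span}\{B^jq(B)^{-1}F:0\le j\le m\}=\operatorname{span}\{A^j\tilde q(A)^{-1}F:0\le j\le m\}.$$

This space has dimension at most $k(m+1)$ and contains both $F$ and $\mathcal K(BF)$.

**A cheaper cost with the same space.** Let $A'=A-\Lambda^{-1}P_V^\perp$. Its spectrum lies in $[1/\Lambda,1]$, and it agrees with $A$ on $V$. For $f\in F$ and $y=\tilde q(A)^{-1}f$, induction gives $(A')^jy=A^jy$ for $0\le j\le m$. In particular, $\tilde q(A')y=f$. Thus replacing $A$ by $A'$ in the definition of $V$ gives the same space.

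Let $\Phi(M)$ be the minimum of $\mathbb E|Z'-X|_M^2$ over couplings of $X$ and $Z'$. Coupling identically on $F^\perp$ and independently on $F$ shows that $\Phi(A')\le2k$. The minimizing displacement $\xi'$ for $A'$ is the whitened OT displacement of the index target $A'Z'$. Lemma A.2, applied to that target, gives

$$\|P_V^\perp\xi'\|_{L^2}\le\zeta\|\xi'\|_{L^2}\le\zeta\sqrt{2k\Lambda}.$$

Project this coupling onto $V$, and add the same independent Gaussian on $V^\perp$ to both endpoints. Since $F\subseteq V$, the result is again a coupling of $X$ and $Z'$. Its cost for $A$ is $\mathbb E|P_V\xi'|_A^2=\mathbb E|P_V\xi'|_{A'}^2$. Therefore

$$\sqrt{\Phi(A)}\le\sqrt{\Phi(A')}+\zeta\sqrt{2k\Lambda}. \tag{20}$$

**Stability.** Glue the OT pair $(X,Z)$ to a pair $(Z,Z')$ with $\mathbb E\|Z-Z'\|^2=\Delta_k$, and put $\xi''=Z'-X$. Optimality of $\xi$ and the triangle inequality give $(\mathbb E|\xi|_A^2)^{1/2}\le\sqrt{\Phi(A)}+\sqrt{\Delta_k}$. By (20),

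$$(\mathbb E|\xi''|_A^2)^{1/2}\le\sqrt{\Phi(A')}+\theta,\qquad\theta=2\sqrt{\Delta_k}+\zeta\sqrt{2k\Lambda}.$$

On the other hand, $\mathbb E|\xi''|_{A'}^2\ge\Phi(A')$. Subtracting gives

$$\Lambda^{-1}\mathbb E\|P_V^\perp\xi''\|^2\le2\sqrt{2k}\,\theta+\theta^2.$$

Since $\Delta_k\le1$ and $\zeta\le4$, it follows that $\mathbb E\|P_V^\perp\xi\|^2\le c\kappa k(\sqrt{\Delta_k}+\zeta)$. The matrix $(tI+\alpha B)^{-1}$ is a contraction, so (3) proves (8). □

### B.4 From OT features to geometry

Let $e_*\in(0,1]$ be any upper bound on $\mathcal E^{(k)}_{\mathrm{OT}}(t)$. Write $n=Y-SX=\nabla\psi(X)$, where $\psi(x)=\varphi(x)-\frac12x^\top Sx$. By (4), there is a subspace $V$ of dimension at most $k$ with $\mathbb E\|P_V^\perp n\|^2\le e_*$.

**Dependence on the input.** Let $\mathsf P f=f-\mathbb E[f\mid P_VX]$. The conditional Gaussian Poincaré inequality gives $\|\mathsf P\psi\|_{L^2}\le\sqrt{e_*}$.

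Fix a unit vector $e\in V$ and $h\in(0,1]$, and put $D_hf(x)=(f(x+he)-f(x))/h$. Convexity gives

$$0\le J:=D_h\varphi(X)-e^\top Y\le e^\top\big(T(X+he)-T(X)\big).$$

Translation by $he$ has likelihood ratio $\exp(he^\top X-h^2/2)$. Cauchy–Schwarz therefore yields

$$\mathbb EJ\le(\exp(h^2)-1)^{1/2}\le2h,\qquad\mathbb E|D_h\mathsf P\psi|\le3\sqrt{e_*}/h.$$

The operators $D_h$ and $\mathsf P$ commute, and $D_h\psi-e^\top n-J$ is constant. Thus $\mathsf P(e^\top n)=D_h\mathsf P\psi-\mathsf PJ$. Taking $h=e_*^{1/4}$ and summing over an orthonormal basis of $V$ gives

$$\mathbb E\|P_Vn-\mathbb E[P_Vn\mid P_VX]\|\le7k\,e_*^{1/4}. \tag{21}$$

**The linear part.** Put $N=\operatorname{Cov}(Bn)=I-(BS)(BS)^\top$. Take a polar decomposition $BS=QO$, with $Q=(I-N)^{1/2}$ and $O$ orthogonal. For $\tilde X=OX$,

$$Z=Q\tilde X+Bn,\qquad\operatorname{Cov}(Z-\tilde X)=2(I-Q)\preceq2N.$$

Let $F=BV+OV$ and $\Pi=P_F^\perp$. Then $\dim F\le2k$ and $\operatorname{tr}(\Pi N)=\mathbb E\|\Pi BP_V^\perp n\|^2\le\kappa e_*$. Using also $(I-Q)^2\preceq N$, we obtain

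$$\mathbb E\|\Pi(Z-\tilde X)\|^2\le2\kappa e_*,\qquad\mathbb E\|P_FQ\Pi\tilde X\|^2\le\kappa e_*. \tag{22}$$

Define $\hat W=P_FQP_F\tilde X+B\,\mathbb E[P_Vn\mid P_VX]$, which takes values in $F$. It is a function of $P_F\tilde X$ because $OV\subseteq F$, so it is independent of $\Pi\tilde X$. By (21) and (22),

$$\mathbb E\|P_FZ-\hat W\|\le\theta:=9\sqrt\kappa\,k\,e_*^{1/4}.$$

**From approximate to exact independence.** Let $L$ be an independent vector in $F$ with density proportional to $\exp(-\|z\|)$. Then $\mathbb E\|L\|^2\le2k(2k+1)\le6k^2$. For a new parameter $h>0$, put $W=P_FZ+hL$.

Given $X$, the relative entropy between $W$ and $\hat W+hL$ is at most $\|P_FZ-\hat W\|/h$. By data processing, the relative entropy between $(W,\Pi\tilde X)$ and $(\hat W+hL,\Pi\tilde X)$ is at most $\theta/h$. The second pair has a product law, so the mutual information of $W$ and $\Pi\tilde X$ is at most $\theta/h$.

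Talagrand's inequality, applied conditionally on $W$, now gives a standard Gaussian $G'$ on $F^\perp$ that is independent of $W$ and satisfies $\mathbb E\|\Pi\tilde X-G'\|^2\le2\theta/h$. With (22),

$$W_2^2(Z,W+G')\le6k^2h^2+4\kappa e_*+4\theta/h.$$

Take $h=e_*^{1/12}$, apply (15), and let $e_*$ decrease to $\mathcal E^{(k)}_{\mathrm{OT}}(t)$. This proves (9). □

### B.5 Proof of Theorem 2

For a large enough constant in the definition of $\delta'$, each hypothesis makes the intermediate distance $\Delta_k$ or $\Delta_{2k}$ at most one. Combining (7) and (8) gives

$$\mathcal E^{(k(m+1))}_{\mathrm{OT}}(t)\le c(\kappa k)^{3/2}\mathcal I_k^{1/6}+c\kappa k\,e^{-\pi^2m/\log(32\sqrt\kappa)},$$

which proves (a). Combining (6), (9) and $\log x\le\sqrt x$ gives

$$\mathcal I_{2k}\le c\sqrt{k\Delta_{2k}}\le c\,\kappa^{1/2}k^{3/2}\,\mathcal E^{(k)}_{\mathrm{OT}}(t)^{1/12},$$

which proves (b). □

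## C Sharp feature counts

### C.1 Proof of Theorem 3(a)

The independent statement follows from (11) and (17) for $t>0$. At $t=0$ the independent velocity is linear.

For OT, apply Lemma A.2 with $\Lambda=\sqrt\kappa$ to $\eta=(tI+\alpha B)^{-1}\xi=A_t^{-1}A\xi$. By (3) and (4),

$$\mathcal E^{(km)}_{\mathrm{OT}}(t)\le\zeta^2\chi_t^2\,\mathbb E\|A\xi\|^2\le2\zeta^2\chi_t^2\,\mathcal E_{\mathrm{OT}}(t).$$

Here $\zeta^2=16\exp(-4\pi^2m/\log(256\kappa))$. □

### C.2 Proof of Theorem 3(b)

By (4), it suffices to treat $t=0$. It also suffices to treat $k=1$, because a product of $k$ copies of a target repeats each residual eigenvalue $k$ times.

**Linearization.** Let $\Lambda=\sqrt\kappa$ and $B=\operatorname{diag}(b_1,\dots,b_r)$ with $b_i\in[1,\Lambda]$. Fix a unit vector $u$ and put $f(z)=\mathrm{He}_4(u^\top z)$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. Since $f\ge-6$, the law $Z\sim(1+\rho f)\gamma$ defines a regular non-Gaussian $1$-index target $Y=AZ$ for $0<\rho<1/6$.

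Let $\mathcal L_0=\sum_ib_i(x_i\partial_i-\partial_i^2)$, and let $\psi$ be the polynomial in the fourth Hermite chaos with $\mathcal L_0\psi=f$. We claim that

$$A\xi/\rho\longrightarrow\nabla\psi(X)\quad\text{in }L^2\text{ as }\rho\downarrow0. \tag{23}$$

The curve $(1+\vartheta\rho f)\gamma$, $0\le\vartheta\le1$, solves the continuity equation with flux $\rho\gamma B\nabla\psi$. Its action bounds the transport cost (Ambrosio et al., 2008, Theorem 8.3.1), so

$$\mathbb E|\xi|_A^2\le\frac{\rho^2}{1-6\rho}\,\mathbb E|\nabla\psi|_B^2. \tag{24}$$

For $h\in C_c^\infty$, Taylor expansion of $\mathbb Eh(Z)-\mathbb Eh(X)=\rho\,\mathbb E[fh]$ gives

$$\rho^{-1}\mathbb E\langle\nabla h,\xi\rangle\longrightarrow\mathbb E[fh]=\mathbb E\langle\nabla h,B\nabla\psi\rangle.$$

By (24) and a cutoff, this also holds for $h=\psi$. Expanding $\mathbb E|\xi/\rho-B\nabla\psi|_A^2$ and using (24) proves (23). The limit is orthogonal to linear functions, so $R_{0,\mathrm{OT}}/\rho\to\nabla\psi$ as well.

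**The limiting covariance.** Differentiating the equation for $\psi$ gives $\partial_i\psi=4u_i(\mathcal L_0+b_i)^{-1}\mathrm{He}_3(u^\top x)$. Let $\varpi=\sum_iu_i^2\delta_{b_i}$. Mehler's formula gives

$$\mathbb E\big[\mathrm{He}_3(u^\top X)\,e^{-\vartheta\mathcal L_0}\mathrm{He}_3(u^\top X)\big]=6\Big(\sum_iu_i^2e^{-\vartheta b_i}\Big)^3.$$

The spectral measure of $\mathrm{He}_3(u^\top x)$ is therefore $6\varpi^{*3}$, where $*$ denotes convolution. Hence

$$\mathbb E[\partial_i\psi\,\partial_j\psi]=96\,u_iu_j\int\frac{\varpi^{*3}(d\lambda)}{(b_i+\lambda)(b_j+\lambda)}.$$

Up to the factor $96$, the nonzero eigenvalues of this matrix are the squared singular values of the operator $K_\varpi:L^2(\varpi^{*3})\to L^2(\varpi)$ with kernel $1/(b+\lambda)$.

Take $u_i=r^{-1/2}$, and let $b_i$ be the $i/r$ quantile of the density proportional to $b^{-1/2}$ on $[1,\Lambda]$. Quantile functions represent all these kernels on $[0,1]\times[0,1]^3$, where they converge uniformly as $r\to\infty$. The relative tails of the squared singular values therefore converge. Normalizing constants cancel, so it remains to study $\varpi(db)=b^{-1/2}\mathbf 1_{[1,\Lambda]}\,db$.

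**Singular values.** The density $w$ of $\varpi^{*3}$ satisfies

$$w(\lambda)\le2\pi\sqrt\lambda\quad(\lambda>0),\qquad w(\lambda)\ge\sqrt\lambda/64\quad(4\le\lambda\le\Lambda).$$

The upper bound is the Dirichlet integral. For the lower bound, restrict two summands to $[\lambda/4,3\lambda/8]$.

The substitutions $b=e^x$ and $\lambda=e^y$ identify $K_\varpi$ unitarily with the operator having kernel

$$g(x-y)\big(w(e^y)e^{-y/2}\big)^{1/2},\qquad g(z)=\frac{e^{z/4}}{1+e^z},\qquad x\in[0,\log\Lambda].$$

Let $\mathcal J=[\log4,\log\Lambda]$. Its length is $\ell=\frac12\log(\kappa/16)\ge1$. The upper bound on $w$ gives $\|K_\varpi\|_{\mathrm{HS}}^2\le c\ell$. The lower bound shows that each singular value of $K_\varpi$ is at least $1/8$ times the corresponding singular value of convolution by $g$ compressed to $\mathcal J$.

The Fourier transform of $g$ is $\hat g(\omega)=\pi/\sin(\pi/4-i\pi\omega)$, and

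$$\operatorname{Re}\hat g(\omega)=\frac{\pi\sqrt2\cosh(\pi\omega)}{\cosh(2\pi\omega)}\ge2e^{-\pi|\omega|}.$$

For a real unit vector $\phi\in H_0^1(\mathcal J)\subset L^2(\mathcal J)$, Plancherel's and Jensen's inequalities give $\langle\phi,g*\phi\rangle\ge2\exp(-\pi\|\phi'\|_{L^2})$. On the span of the first $j$ Dirichlet sine modes, $\|\phi'\|_{L^2}\le\pi j/\ell$. By the max–min principle, the $j$th singular value of $K_\varpi$ satisfies $\sigma_j\ge\frac14e^{-\pi^2j/\ell}$. Therefore

$$\sum_{j>m}\sigma_j^2\ge\frac\ell{32\pi^2}\,e^{-2\pi^2(m+1)/\ell}\ge\frac1c\exp\Big(-\frac{4\pi^2m}{\log(\kappa/16)}\Big)\|K_\varpi\|_{\mathrm{HS}}^2.$$

Choosing $r$ large and then $\rho$ small preserves this ratio up to a factor of two. □

### C.3 Proof of Theorem 3(c)

By Lemma 3.2, the least width with zero error is $\operatorname{rank}(\Sigma-S^2)$. Let $E=\ker(\Sigma-S^2)$, the space of vectors $e$ for which $e^\top Y$ is linear in $X$. Let $\mathcal K=\operatorname{span}\{\Sigma^ju:j\ge0\}$. We show that $E=\mathcal K^\perp$.

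The target is the product of a law on $\mathcal K$ and a Gaussian on $\mathcal K^\perp$. Its OT map splits accordingly, so $\mathcal K^\perp\subseteq E$.

Conversely, let $e\in E$. Then $e^\top T(x)=(Se)^\top x$ for all $x$. Differentiation gives $He=Se$, so $T(x+\vartheta e)=T(x)+\vartheta Se$. Write $s(Y)=g(u^\top Z)Bu$, where $g$ is the nonlinear score of $u^\top Z$. Applying $\mathcal L$ to $e^\top Y=(Se)^\top X$ and using (12) gives

$$e^\top x=(B^2Se)^\top T(x)-a_e\,g(u^\top BT(x)),\qquad a_e=u^\top BSe. \tag{25}$$

Replacing $x$ by $x+\vartheta e$ shows that $a_e\,g(u^\top BT(x)+\vartheta a_e)$ is affine in $\vartheta$. If $a_e\ne0$, then $g$ is affine and the target is Gaussian. Hence $a_e=0$.

Equation (25) now shows that $e'=B^2Se$ belongs to $E$ and that $Se'=e$. Thus $E\subseteq SE$, and comparing dimensions gives $SE=E$. It follows that $B^2E\subseteq E$, so $E$ is invariant under $B$ and $\Sigma$. Finally, $u\perp BSE=E$, and therefore $E\subseteq\mathcal K^\perp$. □

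**An example in which OT halves the count.** Let $0\prec S_0\preceq I/2$, and let $u$ be a unit vector that is not an eigenvector of $S_0$. For small $\rho>0$, the map

$$T(x)=S_0x+\rho\sin(u^\top x)\,u$$

is the gradient of a convex function and pushes $\gamma$ to a regular non-Gaussian target. One OT feature suffices, with $E=u^\perp$ and $S=S_0+\rho e^{-1/2}uu^\top$.

If this target were $1$-index, the preceding proof would give $SE=E$, making $u$ an eigenvector of $S_0$. Hence $\Delta_1>0$, and (7) gives $\mathcal I_1>0$. Equations (9) and (6) give $\mathcal I_2=0$.
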